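# The Price of Not Imitating: A Sharp $e^{\kappa\sqrt L}$ Law for Rationale Scaffolds in Tabular Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Rationale-Guided Policy Optimization (RGPO) uses hints to elicit correct responses from a model and then trains on those responses without the hint. With two possible responses, it learns in $O(\log(1/p_0))$ visits, where $p_0$ is the initial success probability. We determine how much of this speedup survives for long responses. We consider tabular autoregressive policies over binary tokens, fixed step and group sizes, and hints that always yield a correct response. Suppose that the hint rules out dead ends and leaves all other choices to the policy. Starting from the uniform policy on $L$ tokens, the worst-case time to the first unguided success is then $\exp((\kappa+o(1))\sqrt L)$. The constant $\kappa\approx0.716$ is explicit and depends on no hyperparameter. On an explicit problem with $p_0=2^{-L}$, the same lower bound holds for hints that sample exactly from the success-conditioned policy, although imitating one reference takes $O(L)$ visits. On that problem, every guidance rule that learns in polynomial time has total KL mismatch $\Omega(L/\log L)$.

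## 1 Introduction

Reinforcement learning with verifiable rewards gets no signal from a problem on which every rollout fails. RGPO [1] addresses this by showing the model a rationale, keeping the guided responses that pass the verifier, and distilling them under the original prompt. The model trains on its own wording and never copies the reference. The analysis in [1] supports this design in two ways. In a two-response model, the learning time falls from $\Omega(1/p_0)$ to $O(\log(1/p_0))$. For general policies, a transfer inequality is strongest when the guided responses have zero *mismatch*, meaning that they follow the current policy conditioned on success.

One might therefore hope for logarithmic learning time whenever hints always succeed and have no mismatch. We show that this fails once $L$ irrelevant tokens are placed before the answer in a tabular policy. The policy has to revisit a wording in order to learn the answer that follows it. A hint that respects the policy's wording gives it no reason to do so. Sampling noise must make the choice, and we compute how long this takes.

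For binary tabular policies with fixed hyperparameters, our contributions are the following.

- For hints that only rule out dead ends, we prove a lower bound of $\exp((\kappa-o(1))\sqrt L)$ on both the learning time and the time to the first unguided success. For the latter, we prove a matching upper bound for **every** verifier, assuming bounded initial logits wherever both tokens are viable.
- We show on an explicit problem that mismatch is necessary. Learning within $T$ visits requires total mismatch at least $cL/\log T-C\log T$, whatever the guidance rule. For polynomial $T$, this is tight up to a factor $O(\log^2L)$.
- We show that a logit trained on its own samples asymptotically divides them by Aldous's critical beta-splitting law, at half the usual rate, for every fixed step size. This is the source of $\kappa$.

## 2 Related Work

**Guarantees for guided training.** The closest result is the two-response theorem of [1], whose model is our case $L=0$. UFT [2] obtains polynomial complexity on search trees with an objective that includes the likelihood of the reference. Setlur et al. [3] separate training on off-policy prefixes from unguided RL. The lower bounds in these two papers concern finding a correct response. In our setting, correct responses are supplied at every guided visit.

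**Slow optimization and collapse.** Softmax policy gradient can take exponential time even with exact gradients [4, 5]. It is also known that self-distillation makes the parameters a martingale [6], and that batch noise can cause fixation among equally rewarded responses [7]. Our analysis starts from this martingale property. To our knowledge, the dependence of the fixation time on response length has not been determined before.

**Critical beta-splitting.** In Aldous's random tree [8, 9], a set of $n$ items splits into sizes $i$ and $n-i$ with probability proportional to $1/(i(n-i))$. Ma [10] proved that its height is asymptotic to $\log^2n/(2\kappa^2)$, so the variational formula for $\kappa$ already appears there. That proof uses an exact embedding in a fragmentation process. Our splits follow the law only asymptotically, so we argue directly with the branching random walk methods of Kingman and Biggins [11, 12]. The moment recursion in Lemma 5 is a discrete analogue of one in [13].

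## 3 Background

### 3.1 Tabular Autoregressive Policies

Fix one prompt. Responses are strings $y\in\{0,1\}^{L+1}$, and the verifier accepts a nonempty set $\mathcal C$. Each prefix $v$ has its own logit $z_v$, and the next token is $1$ with probability $\sigma(z_v)=1/(1+e^{-z_v})$. At visit $t$, we write $\pi_t$ for the policy, $p_t=\pi_t(\mathcal C)$ for its success probability, and $\pi_t^+=\pi_t(\cdot\mid\mathcal C)$.

### 3.2 Rationale-Guided Policy Optimization

We use the update analyzed in [1]. Fix $K\ge2$, $K_g\ge1$ and $\eta,\lambda>0$, and put $h=\eta\lambda$ and $\gamma=h/K_g$. The hint level starts at $g_0=0$. Visit $t=0,1,\dots$ proceeds as follows.

1. Draw $Y_1,\dots,Y_K$ from $\pi_t$ and add $\frac\eta K\sum_i\hat A_i\nabla\log\pi_t(Y_i)$ to the logits. The $\hat A_i$ are the group-standardized rewards of GRPO [14]. They sum to zero, and they vanish when all rewards agree.
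2. If all $K$ rollouts fail and $g_t>0$, the visit is *guided*. Draw $K_g$ independent responses $\tilde Y_i$ from a law $\mu_t$ on $\mathcal C$, and add $\gamma\sum_i\nabla\log\pi_t(\tilde Y_i)$.
3. Raise the hint level by one if all rollouts failed, and lower it by one otherwise, clipping to $\{0,\dots,N\}$ with $N\ge1$.

Since $\mu_t$ is supported on $\mathcal C$, the useful-hint condition of [1] holds with the best possible constants. Let $T_{\rm first}$ be the first visit with a correct unguided rollout. For fixed $\tau\in(0,1)$, the *learning time* is $T_\tau=\min\{t:p_t\ge\tau\}$.

## 4 Main Results: Learning Time under Rationale Scaffolds

### 4.1 Problem setup

A prefix is *free* if both next tokens can be completed to a correct response, and *forced* if exactly one can. Throughout, initial logits at free prefixes lie in a fixed interval $[-z_{\max},z_{\max}]$. A problem has *difficulty at most $m$* if the viable token at each forced prefix has initial probability at least $e^{-m}$.

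In the **padded problem**, a response is correct exactly when its last token is $1$. We call the first $L$ tokens the *wording*. After every wording, the last token is initially $1$ with probability $p_0=e^{-m}$.

We compare three hints.

- The **scaffold hint** emits the viable token at forced prefixes and samples from $\pi_t$ at free prefixes.
- The **matched hint** is $\mu_t=\pi_t^+$.
- The **reference hint** is a point mass on one fixed correct response.

Constants $c,C>0$ may depend on the hyperparameters, $z_{\max}$ and $\tau$. "With high probability" refers to $L\to\infty$. Define

$$\Phi(\beta)=\int_0^1\frac{1-x^{\beta-1}}{1-x}\,dx,\qquad \kappa^2=\max_{\beta>1}\frac{\Phi(\beta)}{\beta}\approx0.513,\qquad \Lambda_k=\sqrt{\kappa^2L+\log^2k}.$$

The function $\Phi$ is strictly concave, vanishes at $1$ and grows logarithmically. Hence the maximum is attained at some $\beta_*>1$, where $\Phi'(\beta_*)=\kappa^2$.

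### 4.2 Why scaffolds are slow on long responses

**Theorem 1 (Sharp scaling).** *Use the scaffold hint, let $m=m(L)\ge\sqrt L$, and fix $\epsilon\in(0,1)$.*

1. *On the padded problem, $\min(T_{\rm first},T_\tau)\ge e^{(1-\epsilon)\Lambda_m}$ with high probability.*
2. *On every problem of difficulty at most $m$, $T_{\rm first}\le e^{(1+\epsilon)\Lambda_m}$ with high probability.*
3. *For each $a>0$ there is a sequence $m(L)$ with $\log m\sim a\sqrt L$ such that, on the padded problem with uniform initial wording, $T_\tau\le e^{(1+\epsilon)\Lambda_m}$ with high probability.*

On the padded problem we therefore have, in probability,

$$\log^2T_{\rm first}\sim\kappa^2L+\big(\log\log(1/p_0)\big)^2 .$$

The second term corresponds to the rate in [1], and the first is the cost of length. For $p_0=2^{-L}$, the two-response rate would be $O(L)$, while the true time is $e^{(\kappa+o(1))\sqrt L}$.

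**Corollary 2 (Worst-case verifier).** *Start from the uniform policy and use the scaffold hint. With high probability, $T_{\rm first}\le e^{(\kappa+o(1))\sqrt L}$ for any given verifier, and some verifier attains this rate.*

The subexponential rate is due to sampling noise. Take uniform wording and $p_0=2^{-L}$, and replace the guided update by its expectation. The wording logits then stay at zero, and each answer logit gains at most $h2^{-L}$ per guided visit. So $T_{\rm first}$ has order $2^L$, as it does without guidance.

### 4.3 Fast learning requires mismatch

Now let $\mu_t$ be any law on $\mathcal C$, chosen from the history. Its *total mismatch* is

$$\mathcal D_T=\mathbb E\sum_{t\le T,\ t\text{ guided}}\mathrm{KL}(\mu_t\,\|\,\pi_t^+).$$

Each summand is the penalty in the transfer inequality of [1].

**Theorem 3 (Time–mismatch tradeoff).** *Consider the padded problem with $p_0=2^{-L}$ and $L$ large. If a guidance rule has $\min(T_{\rm first},T_\tau)\le T$ with probability at least $1/2$, where $T\ge2$, then*

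$$\mathcal D_T\ge\frac{cL}{\log T}-C\log T .$$

*If also $T\le e^{(1-\epsilon)\kappa\sqrt L}$ for a fixed $\epsilon>0$, then $\mathcal D_T\ge c_\epsilon\sqrt L$. In particular, the matched hint needs $e^{(\kappa-o(1))\sqrt L}$ visits.*

**Proposition 4 (Imitation is fast).** *On the same problem, there is $T=O(L)$ such that the reference hint has $T_\tau\le T$ with high probability and $\mathcal D_T=O(L\log L)$.*

Appendix A analyzes training on one's own samples. Appendix B derives the four results from that analysis.

## 5 Conclusion

The logarithmic learning time of RGPO does not extend to long responses in tabular policies, even when hints never fail and have zero mismatch. For scaffold hints and a uniform start, the worst-case time to the first unguided success is $e^{(\kappa+o(1))\sqrt L}$. No fixed choice of learning rate, auxiliary weight or group size changes $\kappa$. On the padded problem, polynomial time requires guidance that departs from the policy's own distribution over correct responses.

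## Appendix A: Theoretical Analysis of Self-Training

The *self-training process* runs on the infinite binary tree, with initial logits in $[-z_{\max},z_{\max}]$. It draws $n$ samples in batches of prescribed sizes between $1$ and $K_g$. Each batch is drawn from the current policy. Afterwards, each sample that emitted token $Y$ at prefix $v$ adds $\gamma(Y-\sigma(z_v))$ to $z_v$, using the logit from before the batch.

Let $n_v$ count the samples with prefix $v$, and put $\ell=\log n$. All estimates below are uniform over batch sizes and initial logits.

Logits never affect tokens above them in the tree. This gives a **branching property**: conditional on the first $j$ tokens of all samples, the subtrees at depth $j$ run independent self-training processes with prescribed batch sizes. Keeping only the first $q$ samples that enter a subtree also gives a self-training process.

### A.1 Splitting at one prefix

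**Lemma 5 (Splitting law).** *Let $X$ be the fraction of the $n$ samples whose first token is $1$. For each fixed $\beta>1$, as $n\to\infty$,*

$$\mathbb E\big[1-X^\beta-(1-X)^\beta\big]=\frac{\Phi(\beta)+o(1)}{2\ell}.$$

*Proof.* Let $Y_j$ be the first token of sample $j$, let $Z_j$ be the root logit used to draw it, and let $Z_{n+1}$ be the final root logit. Put $W_j=e^{|Z_j|}$. Let $\mathcal G_j$ be generated by the batches preceding that of sample $j$. Then $(Z_j)$ is a martingale for $(\mathcal G_j)$.

*Step 1: upper bounds.* From $Z\ge0$, one batch leads to $Z'\in[-h,Z+he^{-Z}]$. The case $Z<0$ is symmetric. Hence $W'\le\max(e^h,We^{h/W})\le W+he^h$, and $W_j\le Cj$. Orthogonality of martingale increments gives

$$\sum_{j\le n}\mathbb E|Y_j-\sigma(Z_j)|=2\sum_{j\le n}\mathbb E\,\sigma(Z_j)(1-\sigma(Z_j))=\frac2{\gamma^2}\,\mathbb E(Z_{n+1}-Z_1)^2\le C\ell^2.\tag{1}$$

After any batch, the same bound holds conditionally for the remaining samples. Since $\sigma(Z)(1-\sigma(Z))\ge1/(4W)$, we also have $\sum_{j\le n}\mathbb E W_j^{-1}\le C\ell^2$.

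*Step 2: the logit is rarely small.* For $w\ge1$, let $\phi(z)=\log(w+2\cosh z)$. Then

$$\phi''(z)=\frac{2w\cosh z+4}{(w+2\cosh z)^2}>0 .$$

If $W\le w$, then $\phi''\ge cW/w$ within distance $h$ of $Z$. A batch of size $b$ changes $Z$ with variance at least $\gamma^2b/(4W)$, so it raises the conditional mean of $\phi(Z)$ by at least $cb/w$. By convexity, other batches do not lower it. The total increase is at most $\log(1+Cn/w)$, which gives

$$\sum_{j\le n}\Pr(W_j\le w)\le Cw\log(1+Cn/w).$$

Take $w=ne^{-x}$. For an independent uniform index $J\in\{1,\dots,n\}$, we obtain

$$\Pr(|Z_J|\le\ell-x)\le C(1+x)e^{-x}\qquad(x\ge0).\tag{2}$$

*Step 3: a scaling limit.* Suppose $|Z|>h$, so that one batch cannot change the sign of $Z$. The less likely token has probability $q=1/(1+W)$. For each integer $r\ge1$,

$$\mathbb E[W'^r\mid Z]=W^re^{r\gamma bq}(1-q+qe^{-r\gamma})^b=W^r+b\,d_rW^{r-1}+O(W^{r-2}),$$

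where $d_r=e^{-r\gamma}-1+r\gamma$. The last expression is also valid when $|Z|\le h$, since $W$ and $W'$ are then bounded. Sum over batches and bound the errors by Step 1. Induction on $r$ gives

$$\mathbb E(W_j/j)^r\to d_1\cdots d_r/r!\qquad(j\to\infty).$$

Since $W_j/j$ is bounded, it converges in law to the variable $\Xi$ with these moments.

Fix $r\ge2$. Let $J_1\le\dots\le J_r$ be $r$ independent uniform indices in sorted order. Then $W_{J_i}/n$ converges in law to $U_i\Xi$, where the $U_i$ are uniform order statistics on $[0,1]$ independent of $\Xi$. By (2) and Step 1, the variables $|Z_{J_i}|-\ell$ are uniformly integrable. In particular $\log\Xi$ is integrable, and its mean cancels in the difference:

$$\mathbb E|Z_{J_r}|-\mathbb E|Z_{J_1}|\to\mathbb E\log\frac{U_r}{U_1}=\sum_{i=1}^{r-1}\frac1i=\Phi(r).\tag{3}$$

This cancellation removes the dependence on the step size.

*Step 4: sign changes.* Let $S_j$ be the sign of $Z_j$, with sign $+1$ at zero. For $i\le j$, the martingale property gives $\mathbb E[S_iZ_j\mid\mathcal G_i]=|Z_i|$. Equivalently,

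$$2\,\mathbb E\big[|Z_j|\mathbf 1\{S_i\ne S_j\}\mid\mathcal G_i\big]=\mathbb E\big[|Z_j|\mid\mathcal G_i\big]-|Z_i|.\tag{4}$$

Every $|Z_{J_i}|$ is at most $\ell+C$. By (2), all of them exceed $\ell-\sqrt\ell$ except with probability $o(1/\ell)$. Thus (2), (3) and (4) imply

$$\Pr(S_{J_1}\ne S_{J_r})=\frac{\Phi(r)+o(1)}{2\ell},\qquad\Pr(S_{J_1}\ne S_{J_i})=O(1/\ell).$$

Next, condition on the indices and on $\mathcal G_{J_i}$, and suppose $|Z_{J_i}|\ge\ell-\sqrt\ell$. By (4), the probability that $S_{J_r}\ne S_{J_i}$ and $|Z_{J_r}|\ge\ell-\sqrt\ell$ is $O(\ell^{-1/2})$. Therefore $\Pr(S_{J_1}\ne S_{J_i}\ne S_{J_r})=o(1/\ell)$. It follows that the $r$ signs are not all equal with probability $(\Phi(r)+o(1))/(2\ell)$.

The token at a uniform index differs from the one favored by its sign with probability at most $\mathbb EW_J^{-1}=O(\ell^2/n)$. The $r$ tokens are not all equal with probability $\mathbb E[1-X^r-(1-X)^r]$. This proves the lemma for integer $\beta=r$.

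*Step 5: real exponents.* Let $X'$ equal $X$ or $1-X$ according to a fair coin, and define

$$\nu_n(dx)=4\ell\,x(1-x)\Pr(X'\in dx),\qquad G_\beta(x)=\frac{1-x^\beta-(1-x)^\beta}{x(1-x)} .$$

For integers, $G_r(x)=\sum_{i=0}^{r-2}\big(x^i+(1-x)^i\big)$. Step 4 and the symmetry of $\nu_n$ give $\int x^i\,d\nu_n\to1/(i+1)$ for all $i\ge0$. So $\nu_n$ converges weakly to Lebesgue measure on $[0,1]$. For real $\beta>1$, the function $G_\beta$ extends continuously to $[0,1]$ and has integral $2\Phi(\beta)$. The lemma follows. ∎

Step 5 identifies the asymptotic split law as $dx/(4\ell\,x(1-x))$, which is half of the critical beta-splitting law.

### A.2 No response is repeated early

**Lemma 6 (Upper bounds on counts).**

(a) *For $n\ge2$, the probability that some two samples share their first $j$ tokens is at most $n^2e^{-cj/\log n}$.*

(b) *For each $s\in(0,\kappa^2)$ there is $n_0$ such that, for all $n$, $j$ and $x>0$, with probability at least $1-e^{-x}$,*

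$$\sum_{|w|=j,\ n_w\ge n_0}n_w^{\beta_*}\le\exp\Big(\beta_*\sqrt{\big((\ell+x)^2-sj\big)_+}\Big).$$

(c) *Fix $\epsilon\in(0,1)$. For large $L$, if $k\ge2$ and $\ell\le(1-\epsilon)\Lambda_k$, then $\Pr(\max_{|w|=L}n_w\ge k)\le e^{-c_\epsilon\sqrt L}$.*

*Proof.* (a) A prefix with $n_v\ge2$ separates an expected fraction at least $c/\log n_v\ge c/\log n$ of its pairs of samples. For large $n_v$ this is Lemma 5 with $\beta=2$. For bounded $n_v$ it holds because the logit stays bounded. Iterate over levels and apply Markov's inequality.

(b) Fix $s'\in(s,\kappa^2)$ and write $u_v=\log n_v$. Recall that $\Phi(\beta_*)=\beta_*\kappa^2$. By Lemma 5, we can choose $n_0$ so that the split at any prefix with $n_v\ge n_0$ satisfies

$$\mathbb E\big[X^{\beta_*}+(1-X)^{\beta_*}\big]\le e^{-\beta_*s'/(2u_v)}\qquad\text{and}\qquad s'-\frac{s'^2}{4u_v^2}\ge s.$$

For $n_w\ge n_0$, let $f_w=\ell+x-\sum_vs'/(2u_v)$, where the sum is over the proper prefixes $v$ of $w$. By the branching property,

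$$M_j=\sum_{|w|=j,\ n_w\ge n_0}e^{\beta_*(u_w-f_w)}$$

is a nonnegative supermartingale with $M_0\le e^{-x}$. With probability at least $1-e^{-x}$, it never exceeds $1$. On this event, $u_v\le f_v$ whenever $n_v\ge n_0$. For a child $w$ of $v$ with $n_w\ge n_0$, we then have

$$f_v^2-f_w^2=\frac{s'f_v}{u_v}-\frac{s'^2}{4u_v^2}\ge s .$$

Hence $f_w^2\le(\ell+x)^2-sj$ at depth $j$. Combining this with $M_j\le1$ proves (b).

(c) Put $\theta=1-\epsilon/2$. Apply (b) with $s=\theta\kappa^2$, $j=\lceil\theta L\rceil$ and $x=\epsilon\Lambda_k/2$. Then $(\ell+x)^2-sj\le\theta^2\log^2k$. So all counts at depth $j$ are below $\max(k,n_0)$, except with probability $e^{-x}$. This suffices if $k\ge n_0$.

If $k<n_0$, then $\ell=O(\sqrt L)$. Apply (a) in each of the at most $n$ occupied subtrees at depth $j$. The probability that some pair stays together to depth $L$ is at most $n\,n_0^2e^{-c(L-j)/\log n_0}=e^{-\Omega(L)}$. ∎

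### A.3 Some response is eventually repeated often

**Lemma 7 (Lower bound on the largest count).** *Fix $\epsilon>0$. If $k\ge2$ and $\ell\ge(1+\epsilon)\Lambda_k$, then $\max_{|w|=L}n_w\ge k$ with high probability.*

*Proof.* Put $s=(1+\epsilon)\kappa^2$.

*Step 1: one block of levels.* Fix $B>0$ and let $d(n)=\lceil2B\log n\rceil$. For $\beta>1$, set $F_j=\mathbb E\sum_{|w|=j}(n_w/n)^\beta$. Prefixes with $n_w<ne^{-\sqrt\ell}$ contribute at most $e^{-(\beta-1)\sqrt\ell}$, and all others have $\log n_w\sim\ell$. Lemma 5 gives, uniformly in $j$,

$$F_{j+1}=\Big(1-\frac{\Phi(\beta)+o(1)}{2\ell}\Big)F_j+O\big(e^{-(\beta-1)\sqrt\ell}\big).$$

Thus $F_{d(n)}\to e^{-B\Phi(\beta)}$. Pick a prefix $w$ of depth $d(n)$ with probability $n_w/n$, and let $\xi_n=\log(n/n_w)$. By the continuity theorem for Laplace transforms, $\xi_n$ converges in law to a finite variable $\xi$ with

$$\mathbb Ee^{-(\beta-1)\xi}=e^{-B\Phi(\beta)}.\tag{5}$$

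*Step 2: blocks are supercritical.* Call a prefix of depth $d(n)$ *heavy* if $n_w>ne^{-sB}$. There are at most $e^{sB}$ heavy prefixes. Their expected number is $\mathbb E[e^{\xi_n};\xi_n<sB]$, whose lower limit is at least $\mathbb E[e^\xi;\xi<sB]$.

Choose $\beta\in(1,\beta_*)$ and $s_0$ with $\kappa^2<s_0<\Phi'(\beta)<s$. Let $\tilde P$ be the law of $\xi$ tilted by $e^{-(\beta-1)\xi+B\Phi(\beta)}$. By (5), it has mean $B\Phi'(\beta)$ and variance $B|\Phi''(\beta)|$. Since $\Phi(\beta)\le\beta\kappa^2$, Chebyshev's inequality gives

$$\mathbb E[e^\xi;\xi<sB]\ge e^{B(\beta s_0-\Phi(\beta))}\,\tilde P(s_0B<\xi<sB)\to\infty\qquad(B\to\infty).$$

We can therefore fix $B$ and $n_1$ so that the expected number of heavy prefixes is at least $2$ for all $n\ge n_1$.

*Step 3: an initial population.* Fix an integer $R$ and $\delta>0$. Apply Step 1 with a second constant $B_0$ in place of $B$. By (5), $\mathbb Ee^{-\xi}=e^{-B_0}$, so we can choose $B_0$ and then $x_0$ with $\Pr(\log(2R)<\xi<x_0)>1-\delta$.

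For large $n$, Markov's inequality shows that with probability at least $1-2\delta$, half the samples lie in prefixes of depth $\lceil2B_0\ell\rceil$ with $ne^{-x_0}<n_w<n/(2R)$. There are then at least $R$ such prefixes. They form generation $0$.

*Step 4: iteration.* Let $q_0=\lceil ne^{-x_0}\rceil$ and $q_{i+1}=\lceil q_ie^{-sB}\rceil$. Each member of generation $i$ keeps its first $q_i$ samples. Its heavy descendants, $d(q_i)$ levels below, join generation $i+1$. Stop once the depths $d(q_i)$ sum to at least $L$. The overshoot is $O(\ell)$.

We have $\log^2q_{i+1}\ge\log^2q_i-s\,d(q_i)$. For large $L$, every generation thus satisfies

$$\log^2q_i\ge\ell^2-sL-O(\ell)\ge\log^2k+\epsilon\Lambda_k^2,$$

and so $q_i\ge\max(k,n_1)$.

By the branching property and Hoeffding's inequality, a generation of size $r$ has at least $3r/2$ offspring except with probability $\exp(-re^{-2sB}/2)$. The total failure probability is at most

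$$2\delta+\sum_{i\ge0}\exp\big(-R(3/2)^ie^{-2sB}/2\big),$$

which is arbitrarily small for suitable $R$ and $\delta$. A member of the last generation has depth at least $L$ and at least $k$ samples. ∎

## Appendix B: Theoretical Analysis of RGPO on Long Responses

We use three elementary facts.

**Coupling.** Before $T_{\rm first}$, all GRPO updates vanish and every visit $t\ge1$ is guided. Up to $T_{\rm first}$, RGPO therefore agrees with the *guided process*, which makes a guided update at every $t\ge1$ and draws unguided rollouts without using them. Under the scaffold hint, the guided tokens at free prefixes form a self-training process. To see this, contract the forced prefixes and attach dummy binary trees below complete responses. Samples that agree to depth $L+1$ in the resulting tree are the same response.

**Repeated training.** Suppose that a token has logit $z\ge-m$ in its favor and that every batch through its prefix uses only this token. Each such batch adds at least $\gamma(1-\sigma(z))$. Thus $z$ gains at least $\gamma/2$ while it is negative, and afterwards $e^z$ gains at least $\gamma/2$. After $\lceil2m/\gamma\rceil+i$ batches,

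$$1-\sigma(z)\le-\log\sigma(z)\le e^{-z}\le\frac1{1+\gamma i/2}.\tag{6}$$

**Frequency of guidance.** If two consecutive unguided groups fail, the second visit is guided. So while $p_t<\tau'$, each pair of visits contains a guided visit or reaches $p_t\ge\tau'$ with conditional probability at least $(1-\tau')^{2K}$.

### B.1 Learning time under the scaffold hint

*Proof of Theorem 1, part 1.* Let $T=\lfloor e^{(1-\epsilon)\Lambda_m}\rfloor$ and $k=m/\log m$, so that $\Lambda_k\sim\Lambda_m$. By Lemma 6(c), with high probability no wording receives $k$ samples by visit $T$ of the guided process. As long as this holds,

$$p_t\le p_0e^{\gamma k}=e^{-(1-o(1))m}<\tau.$$

Since $m\ge\sqrt L$ and $\kappa<1$, we have $\Lambda_m\le m$ for large $L$. An unguided success during this period therefore has probability at most $K(T+1)e^{-(1-o(1))m}\to0$. ∎

*Proof of part 2.* Work in the guided process. Call a response *trained* if earlier visits sampled it at least $k_0=\lceil C(m+L)\rceil$ times. By (6), for $C$ large, each forced token of a trained response $y$ has probability at least $1-1/(2L+2)$. Hence $\pi_t(y)\ge\mu_t(y)/2$.

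A *hit* is a visit at which some guided sample is already trained. We have $\Lambda_{2k_0}\sim\Lambda_m$. By Lemma 7 at depth $L+1$, with high probability some response has $2k_0$ samples by visit $e^{(1+\epsilon)\Lambda_m}$. By then there have been at least $k_0/K_g-1$ hits.

Let $q$ be the $\mu_t$-mass of the trained responses. Given the past, a hit has probability at most $K_gq$. Independently, an unguided success has probability at least $q/2$. Consequently

$$\Big(1+\frac1{2K_g}\Big)^{\text{number of hits so far}}\ \mathbf 1\{\text{no unguided success so far}\}$$

is a supermartingale. The probability of $k_0/K_g-1$ hits without an unguided success thus tends to zero. ∎

*Proof of part 3.* We choose $p_0$ so that successes become possible at a moment when the wording is nearly deterministic. The wordings in the guided process do not depend on $p_0$, so we can study them first.

Let $k=\lceil e^{a\sqrt L}\rceil$, and draw $n$ samples with $\ell=(1+\delta)\Lambda_k+o(1)$. For a sufficiently small $\delta=\delta(a)>0$, the following three events hold with high probability.

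- Some wording has at least $2k$ samples, by Lemma 7.
- At most $k^{1/4}$ wordings have $k$ or more samples. This follows from Lemma 6(b) with $j=L$, $x=\delta\Lambda_k$ and $s=(1-\delta)\kappa^2$, because $(\ell+x)^2-sL=\log^2k+O(\delta L)$.
- For every prefix $v$ with $|v|<L$, the sum $Q_v$ of $|Y-\sigma(z_v)|$ over the samples through $v$ is at most $L^2$.

For the third event, (1) shows that the expected remainder of $Q_v$ after any batch is $O(L)$. One batch adds at most $K_g$. Repeated use of Markov's inequality gives $\Pr(Q_v>L^2)\le e^{-cL}$, conditionally on the levels above $v$. At most $nL=e^{O(\sqrt L)}$ such prefixes are visited, so a union bound applies.

For $k<j\le2k$, let $w_j$ be the first wording to receive its $j$-th sample, and let $t_j$ be the visit at which this happens. The quantity $1-\pi_{t_j}(w_j)$ is at most that sample's total contribution to the $Q_v$ along $w_j$. Distinct $j$ give distinct samples, so on the three events,

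$$\sum_{k<j\le2k}\big(1-\pi_{t_j}(w_j)\big)\le k^{1/4}L^3 .$$

Averaging over $j$ yields a deterministic $j=j(L)$ for which $1-\pi_{t_j}(w_j)\le k^{-1/2}$ with high probability.

Set $p_0=\sigma(-\gamma j-L)$, so that $\log m\sim a\sqrt L$. Lemma 7 gives $t_j\le e^{(1+\epsilon/2)\Lambda_m}$ with high probability. All answer logits used through visit $t_j$ are at most $-L$, so $T_{\rm first}>t_j$ with high probability. After visit $t_j$, the answer logit of $w_j$ is at least $-L-\gamma je^{-L}\ge-L-1$. Each token of $w_j$ then has probability at least $1-e^hk^{-1/2}$.

While all rollouts use the wording $w_j$, GRPO leaves the wording logits unchanged, because the advantages sum to zero. Guided updates only reinforce $w_j$. With probability $1-O(L^3k^{-1/2})$, all rollouts in the next $L^2$ visits therefore use $w_j$.

During these visits the answer logit of $w_j$ never decreases. Until $T_\tau$, its answer probability is below $(1+\tau)/2$, so each guided visit raises the logit by at least $h(1-\tau)/2$. Hence $O(L)$ guided visits suffice. By the frequency of guidance, $T_\tau\le t_j+L^2+1$ with high probability. ∎

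*Proof of Corollary 2.* The upper bound is part 2 with $m=\sqrt L$. For the lower bound, accept exactly the responses whose last $r=\lceil L^{2/3}\rceil$ tokens are $1$. Apply Lemma 6(c) with $k=2$ at depth $L+1-r$. With high probability, no guided response repeats within $e^{(1-\epsilon)\kappa\sqrt L}$ visits. Until a repeat, $p_t\le\sigma(\gamma/2)^r=e^{-\Omega(L^{2/3})}$, and a union bound over visits finishes the proof. ∎

### B.2 The cost of small mismatch

*Proof of Theorem 3.* Let $E=\{\min(T_{\rm first},T_\tau)\le T\}$. We first bound its probability under the law $P_+$ of the matched hint.

A *collision* occurs when two guided samples share a wording. Let $V_t(w)$ be the probability of the correct answer after wording $w$. Before the first collision or unguided success, $V_t(w)=p_0$ for unsampled wordings and $p_0\le V_t(w)\le e^\gamma p_0$ for sampled ones. In particular, $p_0\le p_t\le e^\gamma p_0<\tau$.

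The matched hint draws $w$ with probability $V_t(w)/p_t$ times that of the scaffold hint. This ratio is at most $1$ for unsampled wordings and at most $e^\gamma$ otherwise. So a history without unguided successes that ends at the first collision is at most $e^{\gamma K_g}=e^h$ times as likely under the matched hint. Hence

$$P_+(E)\le e^h\Pr(\text{collision among }K_gT\text{ self-training samples})+K(T+1)e^\gamma2^{-L}.$$

By Lemma 6(a), this is at most $CT^2e^{-cL/\log T}$. By Lemma 6(c) with $k=2$, it is at most $e^{-c_\epsilon\sqrt L}$ when $T\le e^{(1-\epsilon)\kappa\sqrt L}$.

Now let $P$ be the law of the rollouts through visit $T$ under the given rule. Given the past, only the guided samples have a different law under $P$ and $P_+$. The chain rule and the data-processing inequality give

$$K_g\mathcal D_T\ge\mathrm{KL}(P\,\|\,P_+)\ge P(E)\log\frac1{P_+(E)}-\log2 .$$

Substituting $P(E)\ge1/2$ and the two bounds on $P_+(E)$ proves both claims. ∎

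*Proof of Proposition 4.* Let $(w^*,1)$ be the reference, and let $T=C_0L$ for a large constant $C_0$. Until a wording other than $w^*$ succeeds, the answer logit $z$ of any such wording rises by at most $\eta\sigma(z)$ per visit, since $\frac1K\sum_i|\hat A_i|\le1$. Its success probability thus stays below $2p_0$. So only $w^*$ succeeds through visit $T$, except with probability $O(L2^{-L})$.

On this event, GRPO never lowers the probability $q$ of a reference token. Indeed, let $x_i$ be the score of rollout $i$ for the logit favoring that token. All scores are at most $1-q$, with equality for successes. The advantages sum to zero and are nonpositive on failures, so

$$\sum_i\hat A_ix_i=\sum_i\hat A_i\big(x_i-(1-q)\big)\ge0 .$$

The argument for (6) therefore applies. After $i$ guided visits, $-\log\pi_t(w^*)\le CL/(i+1)$, and after $O(L)$ guided visits, $p_t\ge\tau$. By the frequency of guidance, $T_\tau\le T$ with high probability.

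On the same event $p_t\le2V_t(w^*)$, so the mismatch after $i$ guided visits is

$$-\log\pi_t^+(w^*,1)\le\frac{CL}{i+1}+\log2 .$$

These terms sum to $O(L\log L)$. On the exceptional event, all logits are $O(L)$ and each mismatch is $O(L^2)$, which contributes $o(1)$ to $\mathcal D_T$. ∎

## Appendix C: Limitations

The results concern one prompt, binary tokens, ancestral sampling and constant-step SGD. They assume one logit per prefix. A policy that shares its answer parameter across wordings escapes the lower bound, as does replaying one accepted response, which amounts to the reference hint.

The lower bounds cover both $T_{\rm first}$ and $T_\tau$, but the general matching upper bound covers only $T_{\rm first}$ under the scaffold hint. For $T_\tau$, we prove sharpness only along the sequences of very small $p_0$ in Theorem 1, part 3. We do not prove a matching upper bound for $T_\tau$ at $p_0=2^{-L}$, or for the matched hint.
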